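# The size of convex hull formulations for discretized products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer programming (MIP) relaxations of factorable programs use the convex hull of an outer-function over a simplotope that records the discretization of its arguments. For a product of $d$ variables with $n$ intervals each, the standard description of this hull has $(n+1)^d$ variables. We determine the optimal exponent. For every fixed $d\ge3$ and every fixed box with rational endpoints, with equally spaced breakpoints, the smallest linear extended formulation has $n^{\lceil d/2\rceil+o(1)}$ inequalities. The upper bound is an explicit formulation of size $O(n^{\lceil d/2\rceil}\log^3 n)$, whose continuous relaxation projects onto that of the standard ideal formulation. The lower bound is unconditional. It applies to every ideal or sharp MIP formulation with linear constraints that retains either the continuous or the binary variables of the incremental model. The same argument shows that, for a fixed number of classes, meet-in-the-middle attains the optimal worst-case exponent for multiple-choice knapsack polytopes.

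**Key words.** Mixed-integer nonlinear programming, MIP relaxation, multilinear function, incremental formulation, extension complexity

## 1. Introduction

Products are a basic source of nonconvexity in factorable programs. A common way to relax a product is to partition the range of each factor, select a cell with binary variables, and convexify the product over that cell [13, 15, 21]. He and Tawarmalani [11] showed that one polytope governs this construction: the convex hull of the graph of the outer-function over a product of simplices. This polytope has two uses. First, together with the incremental constraints, it gives an ideal formulation. Second, its coordinates can be linked to estimators of the inner-functions, as in composite relaxations [9].

The obstacle is the size of this polytope. For a bilinear term, and for the concave envelope of a product of nonnegative factors, there are explicit inequalities that are exponentially many but easy to separate [10, 11]. For the full hull of a product of $d\ge3$ factors, the formulations in [11, 15, 21] use one variable for each of the $(n+1)^d$ grid points. We are not aware of an earlier formulation with a smaller exponent, or of a superlinear lower bound for the trilinear term.

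In this paper, we show that the optimal exponent is $\lceil d/2\rceil$ for each fixed $d\ge 3$ and equally spaced breakpoints on a fixed rational box, such as the unit cube. First, we construct a formulation of size $O(n^{\lceil d/2\rceil}\log^3n)$. Second, we prove that every linear formulation of the hull has at least $n^{\lceil d/2\rceil}2^{-O(\sqrt{\log n})}$ inequalities, whatever auxiliary variables and coefficients it uses. For the trilinear term, this nearly quadratic bound persists when an error of $c/n^2$ is allowed, for a small constant $c>0$.

The construction combines the splitting idea of Horowitz and Sahni [12] with Goemans' use of sorting networks [6]. The main work is in the lower bound, which starts from Yannakakis' factorization argument [22]. We borrow three further ideas:

- the use of inequalities that count violated constraints [7];
- the testing of a factorization against a signed density [4, 20];
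- the splitting of a set into pieces whose coordinates are either fixed or spread out [8, 16].

Those papers, the knapsack bounds [1, 19], and the recent work [23] establish superpolynomial growth, where a constant factor in the exponent is immaterial. Here we cannot lose such a factor. Nearly tight polynomial bounds are known for some other polytopes [17, 24], and the exponent $\lceil d/2\rceil$ is known for $d$-SUM in a restricted decision tree model [5].

Our new ingredient is a random family of valid inequalities. It is built from an almost additive hash function, of a kind used for 3SUM [2], followed by sparse random lists. We show that one inequality of an extended formulation can account for only a subpolynomial number of grid points in deriving this family.

Section 2 fixes the setting and Section 3 gives the construction. Section 4 proves a lower bound for point sets with a separation property. Section 5 finds such sets in equally spaced grids and derives the main result, Theorem 5.2. Section 6 treats other outer-functions and knapsack polytopes.

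**Notation.** We write $[n]=\{1,\dots,n\}$, $\operatorname{gr}$ for the graph of a function, and $u^-=\max\{-u,0\}$. The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations and variables are not counted. Hence $\operatorname{xc}$ does not increase when we take an affine image, a face, or a section by an affine subspace. Implied constants may depend on $d$, the box, and the outer-function, but not on $n$.

## 2. Preliminaries

Let $\phi$ be an outer-function on a box $[f^L,f^U]\subset\mathbb R^d$, with breakpoints $f_i^L=a_{i0}<\dots<a_{in}=f_i^U$, where $n\ge2$. Let $\Delta$ be the product of the simplices $\{z_i\mid 1\ge z_{i1}\ge\dots\ge z_{in}\ge0\}$, and set
$$F_i(z)=a_{i0}+\sum_{j=1}^n(a_{ij}-a_{i,j-1})z_{ij}.$$
The incremental model selects a cell $H(\delta)$ of the grid through
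$$z\in\Delta,\qquad z_{ij}\ge\delta_{ij}\ge z_{i,j+1},\qquad \delta_{ij}\in\{0,1\}\qquad (i\in[d],\ j\in[n-1]).\tag{2.1}$$
The piecewise relaxation of $\phi$ is
$$S=\bigl\{(z,\delta,\mu)\bigm| (z,\delta)\text{ satisfies (2.1)},\ (F(z),\mu)\in\operatorname{conv}(\operatorname{gr}\phi|_{H(\delta)})\bigr\}.$$

For $p\in\{0,\dots,n\}^d$, let $z^p$ be the vertex of $\Delta$ with $z^p_{ij}=\mathbf 1[j\le p_i]$, and let $a^p=F(z^p)$ be the corresponding grid point. We study
$$P=\operatorname{conv}\bigl\{(z^p,\phi(a^p))\bigm| p\in\{0,\dots,n\}^d\bigr\}.$$
For multilinear $\phi$, this is the convex hull of the graph of $\phi\circ F$ over $\Delta$. It is affinely isomorphic to the hull used in composite relaxations [11, §4].

Put $\lambda_{ij}=z_{ij}-z_{i,j+1}$, where $z_{i0}=1$ and $z_{i,n+1}=0$. At $z^p$, we have $\lambda_{ij}=\mathbf 1[j=p_i]$. Thus $(z,\mu)\in P$ exactly when some random grid point has coordinate distributions $\lambda_1,\dots,\lambda_d$ and gives $\phi$ the mean $\mu$. The standard formulation has a variable for the probability of each grid point.

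**Lemma 2.1** (He and Tawarmalani [11]). *Let $\phi$ be multilinear. Then $S$ is described by $(z,\mu)\in P$ and (2.1). Dropping integrality gives $\operatorname{conv}(S)$.*

*Proof.* A binary $\delta$ restricts $z$ to a face of $\Delta$ that $F$ maps bijectively onto $H(\delta)$. The hull of the graph of a multilinear function over a box is generated by the corners. This proves the first statement.

Now let $(z,\delta,\mu)$ satisfy the relaxed constraints, and represent $(z,\mu)$ by a random grid index $p$. Set $\delta'_{ij}=1$ for $j<p_i$ and $\delta'_{ij}=0$ for $j>p_i$. For $j=p_i\in[n-1]$, let $\delta'_{ij}$ be $1$ with probability $(\delta_{ij}-z_{i,j+1})/\lambda_{ij}$ and $0$ otherwise. The point $(z^p,\delta',\phi(a^p))$ lies in $S$ and has mean $(z,\delta,\mu)$. ∎

A mixed-integer linear (MILP) formulation of a set is *sharp* if its continuous relaxation projects onto the convex hull of the set. It is *ideal* if this relaxation is pointed and all its vertices satisfy the binary restrictions. An ideal formulation of a bounded set is sharp. Since $\delta$ is among the coordinates of $S$, the relaxation of any sharp formulation of $S$ projects onto a polytope with binary $\delta$ at every vertex.

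## 3. Small formulations via merging networks

We first enumerate the grid points in each half of the coordinates, which leaves a bilinear term in two discrete variables. The next lemma, an adaptation of [6], lets us convexify this term without enumerating pairs.

**Lemma 3.1.** *Let $M=r+s$. There is a linear system with $O(M\log M)$ variables, constraints, and nonzero coefficients with the following property. Given $y_1\ge\dots\ge y_r$, $y'_1\ge\dots\ge y'_s$, and $\tau$, it is feasible if and only if $\tau\le\sum_{i,j}\min\{y_i,y'_j\}$.*

*Proof.* For $v\in\mathbb R^M$, let $m(v)=\sum_{i<j}\min\{v_i,v_j\}$. This is the minimum of $\sum_i\pi_iv_i$ over permutations $\pi$ of $(0,\dots,M-1)$. The minimum is attained by giving weight $i-1$ to the $i$th largest entry. For ordered inputs,
$$\sum_{i,j}\min\{y_i,y_j'\}=m(y,y')-\sum_i(i-1)y_i-\sum_j(j-1)y'_j .$$
It therefore suffices to model the hypograph of $m(y,y')$.

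Take Batcher's merging network [3], which has $O(M\log M)$ comparators. It merges two nondecreasing lists when each comparator sends its smaller input to its first output. Feed $y$ and $y'$ into the network. Replace each comparator, with inputs $v_1,v_2$ and outputs $v_1',v_2'$, by
$$v_1'+v_2'=v_1+v_2,\qquad v_2'\le v_1,\qquad v_2'\le v_2 .$$
Let $o_1,\dots,o_M$ be the final outputs. We claim that the maximum of $\sum_l(l-1)o_l$ is $m(y,y')$.

Choosing $v_2'=\min\{v_1,v_2\}$ everywhere merges the inputs in nonincreasing order and attains this value. For the converse, choose a minimizing $\pi$ that increases along $y$ and along $y'$. Send these weights through the network, with the smaller weight going to the first output. If a comparator receives weights $\omega\le\omega'$, its weighted input is at least
$$\omega(v_1+v_2)+(\omega'-\omega)v_2'=\omega v_1'+\omega'v_2'.$$
Thus the weighted sum never increases. The weights leave the network in the order $0,\dots,M-1$, which proves the claim. ∎

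**Theorem 3.2.** *Let $I,J$ be nonempty sets that partition $[d]$, and put $M=(n+1)^{\max\{|I|,|J|\}}$. Suppose that*
$$\phi(f)=g(f_I)\,h(f_J)+r(f_J),$$
*where $g$ and $h$ take integer values of absolute value less than $2^b$ on the grid, for an integer $b\ge1$. Then $P$ has an extended formulation with $O(b^2M\log M)$ variables, constraints, and nonzero coefficients.*

*Proof.* Number the grid points in the coordinates $I$ so that $g_0\le g_1\le\cdots$, and those in the coordinates $J$ so that $h_0\le h_1\le\cdots$. Introduce probability vectors $u$ and $v$ on these two sets, and require their coordinate distributions to equal the $\lambda_i$. For $i,j\ge1$, set
$$y_i=\sum_{i'\ge i}u_{i'},\quad y'_j=\sum_{j'\ge j}v_{j'},\quad \alpha_i=g_i-g_{i-1},\quad\beta_j=h_j-h_{j-1}.$$
Writing the sums recursively, we need $O(M)$ nonzero coefficients so far.

It remains to describe the possible means of $\phi$ under joint distributions with marginals $u$ and $v$. Each such mean equals $\ell+\sum_{i,j}\alpha_i\beta_j\pi_{ij}$. Here $\pi_{ij}$ is the probability that the two indices are at least $i$ and $j$, respectively, and
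$$\ell=g_0h_0+h_0\sum_i\alpha_iy_i+g_0\sum_j\beta_jy_j'+\sum_jr_jv_j .$$
We have
$$y_i-\min\{y_i,1-y_j'\}\le\pi_{ij}\le\min\{y_i,y_j'\}.$$
Let $U$ be uniform on $[0,1]$. The nested events $\{U\le y_i\}$ and $\{U\le y_j'\}$ define a joint distribution attaining all the upper bounds. Replacing the second family by $\{1-U\le y_j'\}$ attains all the lower bounds. Since $\alpha,\beta\ge0$, the possible means are exactly those satisfying
$$\ell+\Bigl(\sum_j\beta_j\Bigr)\sum_i\alpha_iy_i-C(y,\mathbf 1-y')\le\mu\le\ell+C(y,y'),\tag{3.1}$$
where $C(y,y')=\sum_{i,j}\alpha_i\beta_j\min\{y_i,y_j'\}$.

Let $I_e$ and $J_e$ be the sets of indices at which the $e$th binary digit of $\alpha$ and of $\beta$, respectively, equals one. Then
$$C(y,y')=\sum_{e,e'=0}^{b}2^{e+e'}\sum_{i\in I_e}\sum_{j\in J_{e'}}\min\{y_i,y_j'\}.$$
Both $y$ and $y'$ are nonincreasing, and so is $\mathbf 1-y'$ read backwards. Hence (3.1) is modeled by at most $2(b+1)^2$ copies of Lemma 3.1. ∎

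**Corollary 3.3.** *Fix $d\ge2$ and let $\phi(f)=f_1\cdots f_d$. For integer breakpoints of absolute value less than $2^b$, the polytope $P$ has a formulation of size $O(n^{\lceil d/2\rceil}b^2\log n)$. For equally spaced breakpoints on a fixed rational box, it has one of size $O(n^{\lceil d/2\rceil}\log^3n)$.*

*Proof.* Split the factors as evenly as possible and apply Theorem 3.2. In the second case, clearing denominators only rescales $\mu$ and gives $b=O(\log n)$. ∎

## 4. Lower bounds via separated sets

Throughout this section, fix integers $d\ge k\ge2$ and put
$$L=2(d+3)\,6^{3kd}.$$

**Definition 4.1.** A finite set $Y\subset\mathbb R^d$ is *$k$-separated* if the following hold.

1. Distinct points of $Y$ agree in at most $k-1$ coordinates.
2. Let $\nu\in\mathbb Z^d$ have $\|\nu\|_\infty\le L$ and at most $k-1$ nonzero entries. If $x,x'\in Y$ differ somewhere on the support of $\nu$, then $|\langle\nu,x-x'\rangle|\ge1$.

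For a point $x$ of a finite set $X\subset\mathbb R^d$, let $e(x)$ be the vector with entries $e_{i\xi}(x)=\mathbf 1[x_i=\xi]$, where $\xi$ ranges over the $i$th coordinates of $X$.

**Theorem 4.2.** *Let $X\subset\mathbb R^d$ be finite and let $\sigma\in\mathbb R$. Let $G:X\to[0,\infty)$ satisfy*
$$G(x)\ge1\quad\text{whenever}\quad\Bigl|\sum_ix_i-\sigma\Bigr|>\frac1L .$$
*Let $Y\subseteq X$ be $k$-separated, with $G\le1/8$ on $Y$. Put $P_0=\operatorname{conv}\{(e(x),G(x))\mid x\in X\}$, and let $R$ be a polyhedron with*
$$P_0\subseteq R\subseteq P_0+\bigl(\{0\}\times[-\tfrac18,\tfrac18]\bigr).$$
*There is a constant $C$, depending only on $k$ and $d$, such that $|Y|\ge C$ implies*
$$\operatorname{xc}(R)\ge|Y|\,2^{-C\sqrt{\log|Y|}}.$$

The proof occupies the rest of this section. We use the parameters
$$t=\Bigl\lceil\sqrt{\log_2|Y|}\Bigr\rceil,\qquad K=6^{kt},\qquad m=K^3,\qquad\eta=(2L)^{-2kt},\qquad\gamma=\frac1{4d},$$
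and assume that $t$ is sufficiently large in terms of $k$ and $d$.

### 4.1. Valid inequalities via hashing

Choose $\theta_1,\dots,\theta_t$ uniformly from $[-1,1]$, and choose $A_{ir}$, for $i\in[d]$ and $r\in[m]$, uniformly from $\mathbb Z_L^t$. All choices are independent. We call $(A_{ir})_{r\in[m]}$ the $i$th *list*. For $\xi\in\mathbb R$ and $x\in X$, define
$$\psi(\xi)=\bigl(\lfloor L\theta_l\xi\rfloor\bmod L\bigr)_{l\in[t]},\qquad c_i(\xi)=\frac{L^t}{m}\bigl|\{r\mid A_{ir}=\psi(\xi)\}\bigr|,$$
$$V(x)=G(x)+\sum_{i=1}^d\mathbf 1[c_i(x_i)=0]-\frac78 .$$

If $|\sum_ix_i-\sigma|\le1/L$, then the integer $\sum_i\lfloor L\theta_lx_i\rfloor$ lies in $[L\theta_l\sigma-d-1,\ L\theta_l\sigma+1]$. Therefore $\sum_i\psi(x_i)$ belongs to a set $E_\theta\subseteq\mathbb Z_L^t$ that does not depend on $x$ and has at most $(d+3)^t$ elements.

Let $\Omega$ be the event that no sum $A_{1r_1}+\dots+A_{dr_d}$ lies in $E_\theta$. By a union bound,
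$$\Pr\bigl[\Omega^c\bigm|\theta\text{ and all lists except one}\bigr]\le m^d\Bigl(\frac{d+3}{L}\Bigr)^t=2^{-t}.\tag{4.1}$$
On $\Omega$, each $x\in X$ has $G(x)\ge1$ or has $c_i(x_i)=0$ for some $i$. Thus $V\ge1/8$ on $X$, and the inequality
$$\mu+\sum_{i=1}^d\ \sum_{\xi:\,c_i(\xi)=0}e_{i\xi}-\frac78\ge0\tag{4.2}$$
holds for all $(e,\mu)\in R$. Its slack at $(e(x),G(x))$ is $V(x)$.

We test these inequalities against the signed density
$$D(x)=\sum_{T\subseteq[d],\ |T|\le k-1}\ \prod_{i\in T}(w_i-1),\qquad\text{where } w_i=\gamma+(1-\gamma)c_i(x_i).$$
This truncates the expansion of $\prod_iw_i$, a density that favors placing every $\psi(x_i)$ in its list.

**Lemma 4.3.** *For every $x\in Y$,*
$$|D(x)|\le2^dL^{kt},\qquad\mathbb E|D(x)|\le3^d,\qquad\mathbb E\bigl[\mathbf 1_\Omega D(x)V(x)\bigr]\le-\tfrac14 .$$

*Proof.* The first bound follows from $|w_i-1|\le L^t$. Given $\theta$, the $w_i$ are independent and nonnegative with mean one. Hence $\mathbb E[|w_i-1|\mid\theta]\le2$, which gives the second bound.

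Independence also gives $\mathbb ED(x)=1$ and, since $k\ge2$,
$$\mathbb E\bigl[D(x)\mathbf 1[c_i(x_i)=0]\bigr]=\mathbb E\bigl[w_i\mathbf 1[c_i(x_i)=0]\bigr]\le\gamma .$$
Thus $\mathbb E[D(x)V(x)]\le\frac18+d\gamma-\frac78=-\frac12$.

Each term of $D(x)$ omits at least one list, so (4.1) gives $\mathbb E[\mathbf 1_{\Omega^c}|D(x)|]\le3^d2^{-t}$. Since $|V|\le d$ on $Y$, restricting to $\Omega$ changes the expectation by at most $d\,3^d2^{-t}\le\frac14$. ∎

### 4.2. The signed density on subsets

We next show that the sum of $D$ over any fixed subset of $Y$ has a small negative part on average. Say that coordinate $i$ is *spread* on a nonempty set $B$ if no value occurs as the $i$th coordinate of more than $\eta|B|$ points of $B$.

**Lemma 4.4.** *Let $B\subseteq Y$ be nonempty, and let $T$ be a set of $s$ coordinates that are spread on $B$, where $1\le s\le k-1$. For $v\in(\mathbb Z_L^t)^T$, put*
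$$\rho(v)=\frac{L^{st}}{|B|}\bigl|\{x\in B\mid\psi(x_i)=v_i\text{ for all }i\in T\}\bigr|.$$
*Then $\mathbb E[\rho(v)^t]\le3^{kt^2}$.*

*Proof.* Draw $x^1,\dots,x^t$ independently and uniformly from $B$. Call $q\in[t]$ *free* if
$$\Bigl|\sum_{p=1}^{q}\langle\nu^p,x_T^p\rangle\Bigr|\ge\frac12\tag{4.3}$$
for all $\nu^1,\dots,\nu^q\in\mathbb Z^T$ with entries of absolute value less than $L$ and with $\nu^q\ne0$.

Fix these vectors and $x^1,\dots,x^{q-1}$. By separation, any two choices of $x^q$ that violate (4.3) agree on the support of $\nu^q$. These coordinates are spread, so there are at most $\eta|B|$ such choices. Hence, given the earlier draws, $q$ fails to be free with probability at most $(2L)^{st}\eta$. If $J$ is the set of free indices, then
$$\mathbb E\bigl[L^{st(t-|J|)}\bigr]\le\bigl(1+L^{st}(2L)^{st}\eta\bigr)^t\le2^t.\tag{4.4}$$

Now fix the draws and an index $l\in[t]$. The condition $\psi(\xi)_l=v_{il}$ says that $\theta_l\xi$ lies, modulo one, in an arc of length $1/L$. Let $\zeta_i$ be the midpoint of this arc. We use the Fejér kernels
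$$\Phi(u)=\Bigl(\frac{\sin\pi Lu}{L\sin\pi u}\Bigr)^2=\frac1L\sum_{|j|<L}\Bigl(1-\frac{|j|}{L}\Bigr)e^{2\pi\mathrm iju},\qquad\Psi(\theta)=\frac12\Bigl(\frac{\sin(\pi\theta/2)}{\pi\theta/2}\Bigr)^2 .$$
They satisfy $\Phi(u)\ge2/5$ for $|u|\le1/(2L)$ and $\Psi(\theta)\ge1/5$ for $|\theta|\le1$. Moreover,
$$\int_{\mathbb R}\Psi(\theta)e^{2\pi\mathrm i\theta\xi}\,d\theta=\max\{1-2|\xi|,0\}.$$
The probability over $\theta_l$ that $\psi(x_i^q)_l=v_{il}$ for all $q\in[t]$ and $i\in T$ is therefore at most
$$\frac52\int_{\mathbb R}\Psi(\theta)\prod_{q\in J}\prod_{i\in T}\frac52\Phi(\theta x_i^q-\zeta_i)\,d\theta=\frac52\Bigl(\frac5{2L}\Bigr)^{s|J|}.$$
To see the equality, expand the product into terms indexed by $(\nu^q)_{q\in J}$. If some $\nu^q$ is nonzero, apply (4.3) at the last such $q$. The term has frequency at least $1/2$ in absolute value and integrates to zero.

The $\theta_l$ are independent. Multiplying over $l$ and using (4.4), we obtain
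$$\mathbb E[\rho(v)^t]\le(5/2)^{t+st^2}\,\mathbb E\bigl[L^{st(t-|J|)}\bigr]\le5^t(5/2)^{(k-1)t^2}\le3^{kt^2}.\qquad∎$$

**Lemma 4.5.** *For every $B\subseteq Y$,*
$$\mathbb E\Bigl[\Bigl(\sum_{x\in B}D(x)\Bigr)^-\Bigr]\le\Gamma:=1+3^d\eta^{-k}.$$

*Proof.* Call a nonempty set *regular* if, for some $Z\subseteq[d]$ with $|Z|\le k-1$, the coordinates in $Z$ are constant on it and all other coordinates are spread.

First, every subset of $Y$ with more than $\eta^{-k}$ points contains a regular set. To find one, repeatedly choose an unfixed coordinate that is not spread and fix it at its most frequent value. Each step keeps more than an $\eta$ fraction of the points. After $k$ steps, two distinct points would agree in $k$ coordinates, so the process stops earlier. Removing regular sets one at a time partitions $B$ into regular sets and a remainder of at most $\eta^{-k}$ points. By Lemma 4.3, the remainder contributes at most $3^d\eta^{-k}$.

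Second, fix a regular set $B'$ with its set $Z$, and write $\operatorname{av}$ for the average over $x\in B'$. Put $\varepsilon=3^{-d}(\gamma/2)^{k-1}$. We claim that, except with probability at most $2^{d+1}L^{kt}2^{-kt^2}$,
$$\Bigl|\operatorname{av}\prod_{i\in T}c_i(x_i)-1\Bigr|\le\varepsilon\quad\text{for all }T\subseteq[d]\setminus Z\text{ with }|T|\le k-1.\tag{4.5}$$
Fix a nonempty such $T$, and define $\rho$ for $B'$ as in Lemma 4.4. Markov's inequality and a union bound give
$$\Pr\bigl[\max_v\rho(v)>K\bigr]\le L^{kt}\,3^{kt^2}K^{-t}=L^{kt}2^{-kt^2}.$$
Condition on a $\theta$ for which $\rho\le K$. We have
$$\operatorname{av}\prod_{i\in T}c_i(x_i)=m^{-|T|}\sum_{r\in[m]^T}\rho\bigl((A_{ir_i})_{i\in T}\bigr).$$
The right side has mean one. Changing one of the $|T|m$ independent list entries changes it by at most $K/m$. By McDiarmid's inequality [18], a function of $N$ independent variables, each of which can change it by at most $c$, deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/(Nc^2))$. Here that probability is at most $2\exp(-2\varepsilon^2K/k)\le2^{-kt^2}$. A union bound over $T$ proves the claim.

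Third, we show that (4.5) implies $\operatorname{av}D\ge0$. For a nonempty $T$ as in (4.5), expanding $\prod_{i\in T}(c_i(x_i)-1)$ gives
$$\Bigl|\operatorname{av}\prod_{i\in T}(w_i-1)\Bigr|\le2^{|T|}\varepsilon .$$
The $w_i$ with $i\in Z$ are constant on $B'$. Since $|Z|\le k-1$, the terms of $D$ indexed by subsets of $Z$ sum to $\prod_{i\in Z}w_i$. Also, $w_i\ge\gamma$ implies $1+|w_i-1|\le2w_i/\gamma$. The averages of the remaining terms therefore have total absolute value at most
$$3^d\varepsilon\prod_{i\in Z}\bigl(1+|w_i-1|\bigr)\le3^d\varepsilon\,(2/\gamma)^{k-1}\prod_{i\in Z}w_i=\prod_{i\in Z}w_i .$$
Thus $\operatorname{av}D\ge0$.

By the first bound of Lemma 4.3, all regular sets together contribute at most
$$|Y|\cdot2^dL^{kt}\cdot2^{d+1}L^{kt}2^{-kt^2}.$$
This is at most one, because $|Y|\le2^{t^2}$, $k\ge2$, and $t$ is large. ∎

*Proof of Theorem 4.2.* Consider an extended formulation of $R$ with $M$ inequalities. For each $x\in Y$, fix a feasible point that maps to $(e(x),G(x))$. Let $b_r(x)\ge0$ be its slack in the $r$th inequality, and let $b_0=1$.

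On $\Omega$, inequality (4.2) is valid for $R$. Farkas' lemma then gives
$$V(x)=\sum_{r=0}^M\alpha_rb_r(x)\qquad(x\in Y)$$
with $\alpha_r\ge0$. Only finitely many inequalities (4.2) occur, and we fix the multipliers for each. The functions $b_r$ are not random. Discard those that vanish on $Y$, and scale the others to have maximum one on $Y$. Then $\alpha_r\le\max_YV\le d$.

Each $b_r$ is a convex combination of indicator functions of its level sets. By convexity of $u\mapsto u^-$ and Lemma 4.5, we have $\mathbb E[(\sum_xb_r(x)D(x))^-]\le\Gamma$. Together with Lemma 4.3, this yields
$$-\frac{|Y|}4\ge\mathbb E\Bigl[\mathbf 1_\Omega\sum_{x\in Y}D(x)V(x)\Bigr]=\sum_r\mathbb E\Bigl[\mathbf 1_\Omega\,\alpha_r\sum_{x\in Y}b_r(x)D(x)\Bigr]\ge-(M+1)\,d\,\Gamma .$$
Since $\Gamma=2^{O(t)}$, the result follows. ∎

## 5. The size of MIP relaxations for products

In logarithmic coordinates, a positive product is the exponential of a sum. The gap between the exponential and one of its tangents will serve as $G$. It remains to find a large separated set.

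**Lemma 5.1.** *Fix $k\ge2$ and $c>0$. Let $d=2k-1$ and let $L$ be as in Section 4. For $N$ sufficiently large, let $J_1,\dots,J_d\subseteq[N]$ each have at least $cN$ elements, and put*
$$X=\bigl\{N^{k-1}(\log j_1,\dots,\log j_d)\bigm| j_i\in J_i\bigr\}.$$
*Then there are $\sigma\in\mathbb R$ and a $k$-separated set $Y\subseteq X$ such that*
$$|Y|\ge\frac{N^k}{(\log N)^{O(1)}}\qquad\text{and}\qquad\Bigl|\sum_ix_i-\sigma\Bigr|\le\frac1{16L}\quad\text{for all }x\in Y.$$

*Proof.* See Appendix A. ∎

**Theorem 5.2.** *Fix $d\ge3$ and a full-dimensional box with rational endpoints. Let $k=\lceil d/2\rceil$, let $\phi(f)=f_1\cdots f_d$, and divide each side of the box into $n$ equal intervals. Then, as $n\to\infty$,*
$$n^k\,2^{-O(\sqrt{\log n})}\le\operatorname{xc}(P)\le O(n^k\log^3n).$$
*For some constant $c>0$, the lower bound also holds for every polyhedron $R$ with*
$$P\subseteq R\subseteq P+\bigl(\{0\}\times[-cn^{2-2k},cn^{2-2k}]\bigr).$$

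*Proof.* The upper bound is Corollary 3.3.

For the lower bound, fix closed intervals $B_i\subset(f_i^L,f_i^U)\setminus\{0\}$ of positive length. Let $q$ be a common denominator of the endpoints of the box. The numbers $qna_{ij}$ are integers of absolute value at most some integer $N=\Theta(n)$. For $i\le2k-1$, let
$$J_i=\{qn|a_{ij}|\mid a_{ij}\in B_i\}.$$
Each $J_i$ has $\Theta(N)$ elements. Take $X$, $Y$, and $\sigma$ from Lemma 5.1, applied in dimension $2k-1$.

Impose the equations $\lambda_{ij}=0$ for $a_{ij}\notin B_i$. If $d=2k$, also impose $\lambda_{dj}=1$ for one breakpoint $a_{dj}\in B_d$. These equations define a face of $P$ whose generating points correspond to the points $x\in X$. At such a point, the remaining coordinates of $\lambda$ form $e(x)$, and
$$\mu=\mu_0\exp(u),\qquad\text{where } u=N^{1-k}\Bigl(\sum_ix_i-\sigma\Bigr)$$
and $\mu_0$ does not depend on $x$. Since $|\phi|$ is bounded away from zero on $\prod_iB_i$ and $|u|\le1$ on $Y$, the number $|\mu_0|$ is bounded below by a positive constant.

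The quantity $u$ is affine in $e(x)$. Hence replacing $\mu$ by
$$G=4L^2N^{2k-2}\Bigl(\frac\mu{\mu_0}-1-u\Bigr)$$
is an invertible affine change of coordinates. The function $\exp(u)-1-u$ is convex, has its minimum $0$ at $u=0$, and lies between $u^2/4$ and $u^2$ for $|u|\le1$. Thus $G\ge0$ on $X$, $G\ge1$ whenever $|\sum_ix_i-\sigma|>1/L$, and $G\le1/64$ on $Y$.

For small $c$, changing $\mu$ by at most $cn^{2-2k}$ changes $G$ by at most $1/8$. Theorem 4.2 therefore applies to the section of $R$ by the imposed equations. Since $N^k/(\log N)^{O(1)}\le|Y|\le N^{2k-1}$, it gives the stated bound. ∎

**Corollary 5.3.** *Assume the setting of Theorem 5.2.*

1. *The set $S$ has a sharp MILP formulation with $d(n-1)$ binary variables and $O(n^k\log^3n)$ continuous variables, constraints, and nonzero coefficients.*
2. *Every sharp MILP formulation of $S$, and in particular every ideal one, has at least $n^k2^{-O(\sqrt{\log n})}$ inequalities, whatever auxiliary variables it uses. The same holds for the images of $S$ in the variables $(z,\mu)$ and in the variables $(f,\delta,\mu)$, where $f=F(z)$.*

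*Proof.* The first statement follows from Lemma 2.1 and Corollary 3.3.

The convex hull of the image of $S$ in $(z,\mu)$ is $P$. This proves the lower bound for that image and for $S$. In the variables $(f,\delta,\mu)$, the inequalities
$$f_i\ge a_{i0}+\sum_{j=1}^{n-1}(a_{ij}-a_{i,j-1})\delta_{ij}\qquad(i\in[d])$$
are valid. They are all tight exactly when $f$ is the lower corner of $H(\delta)$, and then $\mu=\phi(f)$. The resulting face of the convex hull is affinely isomorphic to the face of $P$ given by $\lambda_{1n}=\dots=\lambda_{dn}=0$. That face contains the one used in the proof of Theorem 5.2. ∎

**Remark 5.4.** On a nonnegative box, $\mu_0>0$ and the inequalities (4.2) bound $\mu$ from below. The lower bound thus comes from the convex envelope, the side to which the staircase formulas of [10, 11] do not apply.

**Remark 5.5.** The version in $(z,\mu)$ covers ideal formulations with logarithmically many binary variables that keep $z$ or $\lambda$, such as those in [11, §7]. Corollary 5.3 says nothing about formulations from which neither $z$ nor $\delta$ can be recovered affinely. Also, our construction projects onto an ideal formulation, but we do not claim that every vertex of the lifted polyhedron has binary $\delta$.

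## 6. Extensions

### 6.1. Other outer-functions

**Proposition 6.1.** *Fix a multilinear $\phi$ with rational coefficients in $d\ge2$ variables, and use equally spaced breakpoints on a fixed rational box. Then $\operatorname{xc}(P)=O(n^{d-1}\log^3n)$. If $\phi$ has an expression tree built from sums, products, and rational constants in which each variable occurs once, then $\operatorname{xc}(P)=O(n^{\lfloor2d/3\rfloor}\log^3n)$.*

*Proof.* For the first statement, take $I=\{1\}$ and $g=f_1$.

For the second, assume that the tree is binary. Descend from the root, always to a child with the most variables, until at most $2d/3$ variables remain. Let $I$ be the set of these variables and $g$ the value of that subtree. Then $d/3<|I|\le2d/3$. The root is affine in $g$, with coefficients that depend only on the other variables.

In both cases, clearing denominators lets us apply Theorem 3.2 with $b=O(\log n)$. ∎

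The nearly quadratic lower bound needs only that three variables interact pairwise.

**Proposition 6.2.** *Let $\phi$ be twice continuously differentiable near $f^0\in\mathbb R^3$, and suppose that its mixed derivatives $\phi_{12},\phi_{13},\phi_{23}$ at $f^0$ are nonzero. For each large $n$, there is a box near $f^0$ whose equally spaced grid satisfies $\operatorname{xc}(P)\ge n^22^{-O(\sqrt{\log n})}$.*

*Proof.* Let $\epsilon$ be the sign of $\phi_{12}\phi_{13}\phi_{23}$. The three numbers $2/(\epsilon\phi_{ij})$ have positive product, so there are nonzero reals $\kappa_i$ with $\epsilon\phi_{ij}\kappa_i\kappa_j=2$ for all $i<j$. Let $X=\{0,\dots,n\}^3$. By Taylor's theorem, for small $h>0$ there are univariate functions $u_i$ such that
$$G(x)=\frac{\epsilon}{h^2}\,\phi\bigl(f^0+h(\kappa_1x_1,\kappa_2x_2,\kappa_3x_3)\bigr)-\sum_iu_i(x_i)$$
is within $1/16$ of $(x_1+x_2+x_3-n)^2+1/16$ on $X$.

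The set $Y=\{x\in X\mid x_1+x_2+x_3=n\}$ is $2$-separated and has $\binom{n+2}2$ points. Apply Theorem 4.2 with $k=2$ and $\sigma=n$. Its polytope $P_0$ is an affine image of $P$. ∎

### 6.2. Multiple-choice knapsack polytopes

Given real weights $w_{ij}$ and a capacity $b$, let
$$\mathcal K=\operatorname{conv}\Bigl\{e(j)\Bigm| j\in[n]^d,\ \sum_iw_{ij_i}\le b\Bigr\}.$$
The upper bound below is the network form of the method of [12].

**Proposition 6.3.** *Fix $d\ge3$ and let $k=\lceil d/2\rceil$. For all weights and capacities, $\operatorname{xc}(\mathcal K)=O(n^k)$. For $w_{ij}=\log j$ and each large $n$, there is a capacity with $\operatorname{xc}(\mathcal K)\ge n^k2^{-O(\sqrt{\log n})}$.*

*Proof.* Arrange the choices for the last $d-k$ classes along a directed path in order of nonincreasing weight, and join each of them to a sink. For each choice for the first $k$ classes, add an arc from a source to the first node that completes it feasibly, if there is one. Source–sink paths correspond to feasible choices. Hence $\mathcal K$ is a linear image of the unit flow polytope of an acyclic network with $O(n^k)$ arcs.

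For the lower bound, pass to the face $j_d=1$ if $d$ is even. Apply Lemma 5.1 in dimension $2k-1$ with $N=n$ and $J_i=[n]$. Put $\sigma'=\sigma+1/(16L)$ and $b=n^{1-k}\sigma'$. On the feasible set $\{x\in X\mid\sum_ix_i\le\sigma'\}$, which contains $Y$, the function $G(x)=L(\sigma'-\sum_ix_i)$ satisfies the hypotheses of Theorem 4.2. It is affine in $e(x)$, so $P_0$ is an affine image of a face of $\mathcal K$. ∎

## 7. Conclusion

For a product of a fixed number $d\ge3$ of variables, discretized uniformly on a rational box, the convex hull over the simplotope has extension complexity $n^{\lceil d/2\rceil+o(1)}$. The same exponent is optimal for sharp MILP formulations that retain the incremental variables. These results are asymptotic, and we have not tested the new formulation computationally. We leave open the optimal exponent for general multilinear outer-functions and for semidefinite formulations, and whether the upper bound can be attained by a formulation that is ideal before projection.

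## Appendix A. Proof of Lemma 5.1

We use two standard facts. The first is the mean value theorem for Dirichlet polynomials [14, Theorem 9.1]:
$$\int_0^U\Bigl|\sum_{m\le M}c_mm^{\mathrm i\tau}\Bigr|^2d\tau=\bigl(U+O(M)\bigr)\sum_{m\le M}|c_m|^2.\tag{A.1}$$
The second concerns the number $d_s(m)$ of ordered factorizations of $m$ into $s$ positive integers:
$$\sum_{m\le M}d_s(m)^2\le\sum_{m\le M}d_{s^2}(m)\le M(1+\log M)^{s^2-1}.\tag{A.2}$$

Fix a nonzero $\nu$ as in Definition 4.1, with support $T$ of size $s\le k-1$. Say that distinct $j,j'\in[N]^T$ *conflict* if
$$\Bigl|N^{k-1}\sum_{i\in T}\nu_i\log(j_i/j_i')\Bigr|<1 .$$
We first count conflicts. The function
$$\int_{-1}^1(1-|\tau|)e^{\mathrm i\tau u}\,d\tau=\Bigl(\frac{\sin(u/2)}{u/2}\Bigr)^2$$
is nonnegative, and is at least $1/2$ for $|u|\le1$. With $W(\tau)=\sum_{j\le N}j^{\mathrm i\tau}$, the number of ordered conflicting pairs is therefore at most
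$$2\int_{-1}^1\prod_{i\in T}\bigl|W(\nu_iN^{k-1}\tau)\bigr|^2d\tau\le2\max_{i\in T}\int_{-1}^1\bigl|W(\nu_iN^{k-1}\tau)\bigr|^{2s}d\tau,$$
by Hölder's inequality. The Dirichlet polynomial $W^s$ has length $N^s$ and coefficients between $0$ and $d_s(m)$. Apply (A.1) with $U=|\nu_i|N^{k-1}\ge N^s$, and then (A.2). This bounds the number of conflicting pairs by $O(N^s(\log N)^{k^2})$.

Call a tuple in $[N]^T$ *heavy* for $\nu$ if it has more than $H=\lceil(\log N)^{k^2+1}\rceil$ conflicts. Heavy tuples form an $O(1/\log N)$ fraction of $[N]^T$. Color the other tuples greedily with $H+1$ colors so that conflicting tuples receive different colors.

There are $O(1)$ choices of $\nu$. For large $N$, at least half of the tuples in $\prod_iJ_i$ therefore have no heavy restriction for any $\nu$. Label each such tuple with the colors of its restrictions, one for each $\nu$. There are $(\log N)^{O(1)}$ labels, so one label is shared by at least $N^d/(\log N)^{O(1)}$ tuples. The corresponding set $Y'\subseteq X$ satisfies the second condition of Definition 4.1.

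The coordinate sums of points in $X$ lie in $[0,dN^{k-1}\log N]$. Hence some interval of length $1/(8L)$ contains the sums of at least
$$\frac{N^{d-(k-1)}}{(\log N)^{O(1)}}=\frac{N^k}{(\log N)^{O(1)}}$$
points of $Y'$. Let $Y$ consist of these points, and let $\sigma$ be the midpoint of the interval.

Finally, suppose that $x,x'\in Y$ agree in $k$ coordinates. Let $\nu$ be the indicator vector of the other $k-1$ coordinates. Then
$$|\langle\nu,x-x'\rangle|=\Bigl|\sum_ix_i-\sum_ix'_i\Bigr|<1,$$
and the second condition forces $x=x'$. Thus $Y$ is $k$-separated. ∎
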